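# On the conditioning of polynomial histopolation on random overlapping segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Histopolation recovers a polynomial of degree $d-1$ from its integrals over $d$ segments of $[-1,1]$. We study its conditioning, in the Chebyshev basis of the second kind, when the segments overlap with no prescribed pattern. We first consider independent random segments with polynomially bounded densities, whose empirical distribution converges at a polynomial rate to a law with Hölder continuous marginal distribution functions. For these we determine the exact exponential growth rate of the condition number and of the Lebesgue constant. It is the oscillation of the logarithmic potential of the measure of least energy that can be obtained by selecting one endpoint from each segment, and it vanishes exactly when a marriage condition holds with respect to the arcsine law. We then consider independent, identically distributed segments that satisfy a strict form of this condition and whose density, relative to the product arcsine law, is bounded above and below. We prove that their conditioning is polynomial with high probability, without oversampling. No distribution of independent, identically distributed interpolation nodes has this property.

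## 1 Introduction

Let $I=[-1,1]$ and let $s_i=[\alpha_i,\beta_i]\subset I$, for $i=1,\dots,d$. Given a function $f$, histopolation looks for the polynomial $p\in\mathscr P_{d-1}$ that has the same integral as $f$ on every $s_i$. In the basis of the Chebyshev polynomials of the second kind, the matrix of this problem is
$$
[V_d]_{i,j}=\int_{s_i}U_{j-1}(x)\,dx=\frac{T_j(\beta_i)-T_j(\alpha_i)}{j}.
$$
The segments are *unisolvent* if $V_d$ is invertible. In that case there is a Lagrange basis with $\int_{s_i}\ell_j=\delta_{i,j}$, and stability is measured by
$$
\kappa_2(V_d)=\|V_d\|_2\|V_d^{-1}\|_2,\qquad \Lambda_d=\max_{x\in I}\sum_{j=1}^d|s_j|\,|\ell_j(x)| .
$$

For nodal interpolation, stability is governed by potential theory [7]. Subexponential Lebesgue constants force the nodes to follow the arcsine law
$$
d\omega(x)=\frac{dx}{\pi\sqrt{1-x^2}} .
$$
Polynomial growth requires more regularity than independent sampling can offer: see [8] for the unit circle and Section 3.5 for the interval. Random nodes are therefore used with oversampling [9].

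A segment depends on two parameters, and the known results concern families with a special structure. Bruni Bruno and Erb [2, 3] studied chains of intervals (C1), segments of uniform arc-length (C2) and segments with a common endpoint (C3). Bruni Bruno and Serra-Capizzano [1] added the translates of a fixed segment (C4). They proved that the monomial basis is exponentially ill-conditioned and that $\kappa_2(V_d)$ is bounded on Chebyshev segments, and they observed numerically that $\kappa_2(V_d)$ is exponential on equidistributed chains. Small perturbations of stable families are treated in [4]. Guessab, Nudo and Serra-Capizzano analyzed segments with endpoints in a grid of $d+1$ points [5] and the singular values associated with smooth chains [6].

This leaves open which distributions of long, overlapping segments are stable. The following example shows that an answer must exclude some rigid configurations.

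**Example 1.1.** Fix $0<L\le1$. Join each of the $d$ Chebyshev nodes $x_i$ to $x_i-L$ if $x_i\ge0$, and to $x_i+L$ otherwise. Let $P$ be the Taylor polynomial of degree $d$ of $\sin(2\pi x/L)$. The coefficient vector of $P'$ stays away from zero, while $\int_{s_i}P'=O(C^d/d!)$. Hence $\kappa_2(V_d)$ grows faster than any exponential. We shall see that a random perturbation of the endpoints, of size $d^{-b}$ for any fixed $b>0$, makes it subexponential.

**Outline of the paper and main results.** The guiding fact is that generic histopolation behaves like interpolation at one endpoint of each segment, with the endpoints chosen so as to minimize the logarithmic energy.

Section 2 makes this precise. Under the genericity assumptions of Theorem 2.4, it gives the exact value of $\lim d^{-1}\log\kappa_2(V_d)$ in terms of the limit law $\nu$ of the pairs $(\alpha_i,\beta_i)$. The limit is zero if and only if
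$$
\nu(F\times F)\le\omega(F)\qquad\text{for every Borel set }F\subset I. \tag{H}
$$
That is, no set may contain both endpoints of more than its arcsine share of the segments. For uniformly distributed endpoints we find $\kappa_2(V_d)^{1/d}\to1.3211\ldots$

Section 3 treats independent, identically distributed segments whose density is bounded above and below. Theorem 3.1 shows that a strict form of (H) makes $\kappa_2(V_d)$ and $\Lambda_d$ polynomially bounded with high probability. In particular, it suffices to join $d$ independent pairs of points drawn from any law whose density with respect to $\omega$ lies between $0.7$ and $1.3$.

Several ingredients come from elsewhere. Lemma 2.2 is a case of Artstein's continuous marriage theorem [10]. Energy minimization under a constraint was used by Rakhmanov [11] for discrete orthogonal polynomials. The reduction of a smallest singular value to distances between rows, through the spreading of a singular vector, is due to Rudelson and Vershynin [12]. The benefit of having two endpoints is analogous to that of two choices in cuckoo hashing [13]. Standard facts on logarithmic potentials are taken from [7].

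## 2 Ill-conditioning: the exact exponential rate

Throughout the paper $d$ is large, and $C$ denotes constants independent of $d$.

### 2.1 A comparison between the rows

Write $P\in\mathscr P_d$ as $P=c_0+\sum_{j=1}^dc_jT_j/j$, and set
$$
\|P\|=\Big(\sum_{j=1}^dc_j^2\Big)^{1/2},\qquad L_iP=P(\beta_i)-P(\alpha_i).
$$
Then $V_d$ maps $(c_j)$ to $(L_iP)$. Since $\|P\|^2=2\int(1-x^2)P'(x)^2d\omega$, the inequalities of Cauchy–Schwarz and Bernstein give
$$
\max_IP-\min_IP\le3\|P\|,\qquad \|P\|\le2d\|P\|_\infty,\qquad \|P\|\le\|P'\|_\infty\le d^2\|P\|. \tag{2.1}
$$
For unisolvent segments, let $P_j$ be a primitive of $\ell_j$ and put
$$
w_j=1/\|P_j\|,\qquad f_j=w_jP_j,\qquad w=\min_jw_j .
$$
The number $w_j$ is the distance of the $j$-th row of $V_d$ from the span of the others. From (2.1),
$$
\frac{\max_i|s_i|}{w}\le\kappa_2(V_d)\le\frac{3d}{w},\qquad \frac{\min_i|s_i|}{w}\le\Lambda_d\le\frac{2d^3}{w}. \tag{2.2}
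$$

Both main theorems rest on the next lemma. It says that if a row is nearly dependent on the others, then *all* the $f_j$ are nearly constant around *both* endpoints of the corresponding segment.

**Lemma 2.1.** *Let $b\ge0$ and $\delta=d^{-2b-13}$. Suppose that the pairs $(\alpha_i,\beta_i)$ are independent and that the law of each is at most $d^b\,\omega\otimes\omega$. With probability $1-O(d^{-2})$ the segments are unisolvent, have length at least $\delta$, and satisfy*
$$
|f_j(x)-f_j(e)|\le10\,w_i \tag{2.3}
$$
*for all $i,j$, each endpoint $e$ of $s_i$, and all real $x$ with $|x-e|\le\delta$.*

*Proof.* Let $G$ be $\det V_d$ or a cofactor of $V_d$. It is a polynomial of degree at most $d$ in each endpoint, and $\det V_d\not\equiv0$ because chains are unisolvent. If $G\not\equiv0$, then for almost all values of the other endpoints it has at most $d$ complex zeros as a function of a given endpoint $e$. Since $\omega(J)\le C|J|^{1/2}$ for every interval $J$, the probability that $e$ lies within $2d\delta$ of one of these zeros is at most $Cd^{b+1}(d\delta)^{1/2}=Cd^{-5}$.

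Exclude this event for all $G$ and $e$. Then $|s_i|\ge\delta$, because the determinant vanishes when $\alpha_i=\beta_i$.

Now move the endpoint $e$ of $s_i$ to $x$, and mark the new quantities with a tilde. Each $|G|$ changes by a factor between $(1-\frac1{2d})^d\ge\frac12$ and $(1+\frac1{2d})^d\le2$. By Cramer's rule, $\|\tilde P_j\|\le4\|P_j\|$ and $\frac12\le|\tilde L_iP_i|\le2$. For $j\ne i$ we have, up to a constant,
$$
\tilde P_j=P_j-\frac{\tilde L_iP_j}{\tilde L_iP_i}\,P_i ,
$$
whence $|\tilde L_iP_j|\,\|P_i\|\le10\|P_j\|$. Since $|P_j(x)-P_j(e)|=|\tilde L_iP_j-\delta_{i,j}|$, the claim follows both for $j\ne i$ and for $j=i$. ∎

### 2.2 Selections of endpoints

Let $\nu$ be a probability measure on the triangle $\{-1\le\alpha\le\beta\le1\}$. We call it *regular* if there are $C,\gamma>0$ such that both marginals give mass at most $C|J|^\gamma$ to every interval $J$.

A *selection* of $\nu$ is the law of a point obtained by drawing $(\alpha,\beta)$ from $\nu$ and then keeping $\alpha$ with some probability $t(\alpha,\beta)$, and $\beta$ otherwise. The selections form a convex and weakly compact set, by weak-$*$ compactness of the set of admissible $t\in L^\infty(\nu)$.

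**Lemma 2.2.** *A probability measure $\mu$ on $I$ is a selection of $\nu$ if and only if $\nu(F\times F)\le\mu(F)$ for all Borel sets $F$.*

*Proof.* Necessity is clear. If $\mu$ is not a selection, separation gives a continuous $\varphi\ge0$ with $\int\varphi\,d\mu<\int\min\{\varphi(\alpha),\varphi(\beta)\}\,d\nu$. Integrating over the levels of $\varphi$, we see that the inequality fails for some set $F=\{\varphi>t\}$. ∎

We denote the logarithmic potential and energy by
$$
\Phi_\mu(z)=-\int\log|z-x|\,d\mu(x),\qquad \mathcal E(\mu)=\int\Phi_\mu\,d\mu .
$$
For $0<\eta\le 1$, the truncated kernel $k_\eta(x,z)=-\log\max\{|x-z|,\eta\}$ is $\eta^{-1}$-Lipschitz in each variable. If $\nu$ is regular, every selection satisfies
$$
0\le\Phi_\mu(z)-\int k_\eta(x,z)\,d\mu(x)\le C\eta^\gamma,\qquad z\in\mathbb C, \tag{2.4}
$$
and so does every restriction of a selection. These potentials are thus continuous, and $\mathcal E$ is continuous on the set of selections. By strict convexity there is a unique selection $\mu_\nu$ of least energy. We define
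$$
R(\nu)=\max_I\Phi_{\mu_\nu}-\min_I\Phi_{\mu_\nu}.
$$
The arcsine law is the only probability measure on $I$ with constant potential on $I$, and the only one with the minimal energy $\log2$. By Lemma 2.2,
$$
R(\nu)=0\iff\mathcal E(\mu_\nu)=\log2\iff\text{(H)}. \tag{2.5}
$$

Let $W_d$ be the Wasserstein distance between $\nu$ and the empirical law of the segments. This is the least value of $\mathbb E(|\alpha_i-\alpha|+|\beta_i-\beta|)$ over the couplings of a uniform index $i$ with a pair $(\alpha,\beta)$ of law $\nu$. Let $D_d=2^{-d(d-1)/2}\det V_d$ be the determinant in the monomial basis.

**Proposition 2.3.** *If $\nu$ is regular, then for any segments and any $0<\eta\le1$,*
$$
d^{-2}\log|D_d|\le-\tfrac12\mathcal E(\mu_\nu)+C\big(\eta^\gamma+W_d/\eta+d^{-1}\log(2/\eta)\big). \tag{2.6}
$$
*In particular, if (H) fails, then $\|V_d^{-1}\|_2$ grows at least exponentially along every sequence of unisolvent families with $W_d\to0$.*

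*Proof.* Let $\Delta(x)=\prod_{i<j}(x_j-x_i)$. Expanding $D_d=\det[(\beta_i^j-\alpha_i^j)/j]$ by linearity in the rows, we find points $x_i\in\{\alpha_i,\beta_i\}$ with $|D_d|\le2^d|\Delta(x)|$. Transport this choice of endpoints through an optimal coupling. This gives a selection $\mu$ within distance $W_d$ of the empirical law of the $x_i$. Hence
$$
2\log|\Delta(x)|\le-\sum_{i,j}k_\eta(x_i,x_j)+d\log\frac1\eta\le-d^2\Big(\mathcal E(\mu)-C\eta^\gamma-\frac{2W_d}{\eta}\Big)+d\log\frac1\eta ,
$$
which proves (2.6). The last claim follows from (2.5) and $\|V_d^{-1}\|_2\ge|\det V_d|^{-1/d}$. ∎

### 2.3 A conditioning result for generic segments

**Theorem 2.4.** *Let $\nu$ be regular. For each large $d$, let the pairs $(\alpha_i,\beta_i)$ be independent, with laws at most $d^b\,\omega\otimes\omega$ for a fixed $b\ge0$. Suppose that $W_d=O(d^{-c})$ almost surely, for some $c>0$. Then, almost surely,*
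$$
\lim_{d\to\infty}\frac{\log\kappa_2(V_d)}{d}=\lim_{d\to\infty}\frac{\log\Lambda_d}{d}=R(\nu).
$$
*In particular, the conditioning is subexponential if and only if (H) holds.*

*Proof.* By the Borel–Cantelli lemma we may assume the conclusions of Lemma 2.1. Write $\mu=\mu_\nu$ and $\Phi=\Phi_\mu$. Let $\varepsilon_d$ denote positive quantities that are $O(d^{-c'})$ for some $c'>0$. Set
$$
r_i=\frac{\log w_i}{d},\qquad \bar r=\frac1d\sum_ir_i,\qquad u(z)=\frac1{2d}\log\Big|\sum_jf_j'(z)^2\Big| .
$$
By (2.2), we must prove that $\min_ir_i\to-R(\nu)$.

Factoring the polynomial in the definition of $u$ gives $u=\text{const}-\Phi_\sigma$, where $\sigma$ is a positive measure of mass at most $1$. By (2.1), $0\le\max_Iu\le\varepsilon_d$. Markov's inequality applied to (2.3) gives
$$
u\le r_i+\varepsilon_d\quad\text{within distance $\delta$ of either endpoint of }s_i. \tag{2.7}
$$
For $x\in I$, let $\lambda_x$ be the uniform probability measure on an interval of length $\delta$ that contains $x$ and lies in $I$.

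*Step 1: an upper bound for $\bar r$.* For $y\in I^d$ we have $\det[\ell_j(y_k)]=\Delta(y)/D_d$. Hadamard's inequality for the matrix $[f_j'(y_k)]$ yields
$$
\log|\Delta(y)|+d^2\bar r\le\log|D_d|+d\sum_ku(y_k).
$$
Integrate each $y_k$ against a probability measure $\tau$ on $I$ of finite energy. Using (2.6) and $\mathcal E(\tau)>0$, we get, uniformly in $\tau$,
$$
\bar r\le\int u\,d\tau+\tfrac12\big(\mathcal E(\tau)-\mathcal E(\mu)\big)+\varepsilon_d. \tag{2.8}
$$

*Step 2: a lower bound for $\bar r$.* Transport the selection $\mu$ through an optimal coupling. This gives a random pair $(i,e)$, where $i$ is uniform, $e$ is an endpoint of $s_i$, and the law of $e$ is within distance $W_d$ of $\mu$. Let $\bar\lambda$ be the mean of $\lambda_e$. It has density at most $1/\delta$ and lies within distance $\eta^2:=W_d+\delta$ of $\mu$.

For every $z\in\mathbb C$, the integrals of $k_\eta(\cdot,z)$ against $\bar\lambda$ and $\mu$ differ by at most $\eta$. Moreover $\bar\lambda(\{|x-z|<\eta\})\le C\eta^\gamma+\eta$. Separating the part where $|x-z|<\delta^2$, we obtain
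$$
\int\log_+\frac{\eta}{|x-z|}\,d\bar\lambda(x)\le(C\eta^\gamma+\eta)\log\delta^{-2}+2\delta\le\varepsilon_d .
$$
Together with (2.4), this gives $|\Phi_{\bar\lambda}-\Phi|\le\varepsilon_d$ on $\mathbb C$. Integrating against $\sigma$ and using (2.7), we conclude that
$$
\bar r\ge\int u\,d\bar\lambda-\varepsilon_d\ge\int u\,d\mu-\varepsilon_d. \tag{2.9}
$$

*Step 3: the function $v=u+\Phi$ is almost constant.* Put $\bar v=\int v\,d\mu$. Let $\lambda$ be a probability measure on $I$ with $\mathcal E(\lambda)\le C\log d$, and take $\tau=\mu+s(\lambda-\mu)$ with $0<s<1$. Then (2.8) and (2.9) give
$$
0\le s\Big(\int v\,d\lambda-\bar v\Big)+Cs^2\log d+\varepsilon_d .
$$
Choosing $s=\sqrt{\varepsilon_d}$, we get, with a new $\varepsilon_d$,
$$
\int v\,d\lambda\ge\bar v-\varepsilon_d. \tag{2.10}
$$
Apply this to $\lambda=\mu|_N+(1-\mu(N))\mu$, where $N=\{v<\bar v\}$. It follows that $\int|v-\bar v|\,d\mu\le\varepsilon_d$. Hence the compact set $A=\{x\in I:v(x)\le\bar v+\sqrt{\varepsilon_d}\}$ has measure $a:=\mu(A)\to1$.

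The function $au+\Phi_{\mu|_A}$ is upper semicontinuous on $\mathbb C$, subharmonic outside $A$, and bounded above near infinity. It therefore attains its maximum on $A$. By (2.4), it differs from $av$ by $o(1)$, uniformly on $I$. Thus
$$
\max_Iv\le\bar v+o(1). \tag{2.11}
$$

*Step 4: conclusion.* Let $\Phi_-$ and $\Phi_+$ be the minimum and the maximum of $\Phi$ on $I$. Since $\max_Iu\ge0$, (2.11) gives $\bar v\ge\Phi_--o(1)$. Applying (2.10) to $\lambda_x$ at a minimum point $x$ of $\Phi$ gives $\bar v\le\Phi_-+o(1)$. So $\bar v\to\Phi_-$.

Now (2.7) and (2.10), with $\lambda=\lambda_e$, show that
$$
r_i+\Phi(e)-\Phi_-\ge-o(1) \tag{2.12}
$$
uniformly over all $i$ and both endpoints $e$ of $s_i$. Hence $\min_ir_i\ge-R(\nu)-o(1)$.

For the random pair $(i,e)$ of Step 2, the mean of the left-hand side of (2.12) is $\bar r+\mathcal E(\mu)-\Phi_-+o(1)$. By (2.8) with $\tau=\mu$, this is at most $\bar v-\Phi_-+o(1)=o(1)$. So the left-hand side tends to zero in probability. By the maximum principle, $\Phi$ attains the value $\Phi_+$ on the support of $\mu$. For every fixed $\epsilon>0$, the event $\Phi(e)>\Phi_+-\epsilon$ thus has probability bounded away from zero. Therefore $\min_ir_i\le-R(\nu)+\epsilon+o(1)$. ∎

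**Remark 2.5.** The theorem applies to independent samples from any $\nu\le C\,\omega\otimes\omega$, since Hoeffding's inequality on a grid gives the required bound on $W_d$. It also applies to any deterministic families with a regular limit and $W_d=O(d^{-c})$, once each endpoint is replaced, independently, by a uniform point of an adjacent interval in $I$ of length $d^{-b}$, $b>0$. In Example 1.1 the limit law is regular and has $\omega$ as a selection. This proves the claim made there.

### 2.4 Uniformly distributed endpoints

**Corollary 2.6.** *If all $2d$ endpoints are independent and uniform in $I$, then almost surely*
$$
\kappa_2(V_d)^{1/d}\to e^q=1.3211\ldots,
$$
*where $q=0.27846\ldots$ is the solution of $qe^{q+1}=1$.*

*Proof.* Set $k=(1-q)/(1+q)$ and $a=\sqrt{1-k^2}$. Then
$$
2\operatorname{artanh}k=1+q,\qquad 2k+(1+q)a^2=2. \tag{2.13}
$$
Let $\chi(z)=\sqrt{1-a^2/z^2}$, with $\chi(\infty)=1$, and
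$$
G(z)=z\Big(\log\frac{\chi+k}{\chi-k}-(1+q)\chi\Big).
$$
This function is analytic outside $I$, its only unbounded singularities are logarithmic ones at $\pm1$, and $G(z)\sim1/z$ at infinity by (2.13). Its jump across $I$ shows that it is the Cauchy transform of a probability measure $\mu$ with density
$$
m(x)=|x|\quad(a<|x|<1),\qquad m(x)=\frac a\pi\,\frac{2t\arctan(kt)+1+q}{\sqrt{1+t^2}}\quad(|x|<a),
$$
where $t=|x|/\sqrt{a^2-x^2}$.

The density is continuous and increases with $|x|$. Indeed, for $|x|<a$ its derivative in $t$ has the sign of
$$
2\arctan(kt)+\frac{2kt(1+t^2)}{1+k^2t^2}-(1+q)t\ge(4k-1-q)t>0,
$$
where we used $\arctan y\ge y/(1+y^2)$ and $k^2<1/2$.

Next, $m(x)-|x|$ has the sign of $(1+q)s-2\arctan(s/k)$, with $s=1/t$. This function of $s$ is convex and vanishes at $0$. So $m(x)-x$ is first positive and then negative on $(0,a)$, and its integral is zero. Consequently $\mu([-r,r])\ge r^2$, with equality for $r\ge a$. By monotonicity of $m$ we obtain $\mu(F)\ge(|F|/2)^2=\nu(F\times F)$, so $\mu$ is a selection.

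Since $\Phi_\mu'=-\operatorname{Re}G$, the even function $\Phi_\mu$ is constant on $[-a,a]$ and decreasing on $[a,1]$. Every selection $\mu'$ satisfies $\mu'([-r,r])\ge r^2$, whence $\int\Phi_\mu\,d\mu'\ge\int\Phi_\mu\,d\mu$. Convexity of the energy gives $\mu=\mu_\nu$. Finally, integration by parts and (2.13) give
$$
R(\nu)=\int_a^1\operatorname{Re}G\,dx=\frac12\int_0^k\frac{k^2-\chi^2}{1-\chi^2}\Big(\frac{2k}{k^2-\chi^2}-1-q\Big)d\chi=\frac{(1+q)-(1-q)}2=q.\qquad∎
$$

## 3 Well-conditioning: the strict marriage condition

We now assume that (H) holds with some slack: for some $0<c\le1$,
$$
\nu(F\times F)\le\omega(F)-c\,\omega(F)\big(1-\omega(F)\big)\qquad\text{for every Borel set }F\subset I. \tag{SH}
$$

**Theorem 3.1.** *Let $\nu$ satisfy (SH), and let its density with respect to $\omega\otimes\omega$ lie between $1/M$ and $M$ on the triangle $\{\alpha\le\beta\}$. There is a constant $C=C(c,M)$ such that $d$ independent segments with law $\nu$ satisfy*
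$$
\kappa_2(V_d)\le d^C,\qquad\Lambda_d\le d^C
$$
*with probability $1-O(d^{-2})$.*

**Remark 3.2.** Two independent arcsine endpoints satisfy (SH) with $c=1$. If their common density with respect to $\omega$ lies in $[0.7,1.3]$, then $\nu(F\times F)\le(s+0.3\min\{s,1-s\})^2$ with $s=\omega(F)$, and (SH) holds with $c=0.15$. Any law with bounded density that satisfies (H) meets the hypotheses after being mixed with an arbitrarily small proportion of segments with independent arcsine endpoints.

Some power of $d$ is necessary: comparing the first and last columns of $V_d$ gives $\kappa_2(V_d)\ge d/C$ with high probability. By Lebesgue's lemma and Jackson's theorem, Theorem 3.1 also implies that the histopolants of all $f\in C^k(I)$, $k>C$, converge uniformly, almost surely.

The proof has three parts. We show that a very small singular value forces a positive proportion of the $w_j$ to be small. Then (SH) forces almost all of them to be small. This makes $f_1$ nearly constant on most of $I$, which turns out to be impossible.

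In the proof we use the coordinate $t\in[0,d]$ of the point $\cos(\pi t/d)$, so that $\omega$ becomes $dt/d$. A polynomial $P\in\mathscr P_d$ becomes an even, $2d$-periodic entire function $P(t)$ of exponential type at most $\pi$. These symmetries define a $1$-Lipschitz *folding* of $\mathbb R$ onto $[0,d]$. We denote by $X\subset[0,d]$ the set of the $2d$ endpoints, and by $\bar x$ the endpoint joined to $x\in X$. *With high probability* means with probability $1-O(d^{-2})$. We fix $Q=200$.

### 3.1 Two local inequalities

Fix a small $h>0$. For integers $v\in[0,d]$ and $r\ge1$, call $(v,r)$ *good* if both of the following hold:

1. The interval $[v-2,v+2]$ contains at most $r$ points of $X$, and their mutual distances are at least $e^{-r}$.
2. There is an $h^2$-separated set $Y\subset\pm X+2d\mathbb Z$, with $hr\le|y-v|\le r$ for $y\in Y$, such that $\sum_{y\in Y}\log(r/|y-v|)\ge(2+c)r$.

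**Lemma 3.3.** *If $h$ is small enough, there is $c_1>0$ with the following property. For every fixed $r_0$, with high probability there are integers $r_0\le r(v)\le C\log d$, determined by $X$, such that every $(v,r(v))$ is good and*
$$
\sum_{v=0}^de^{c_1r(v)}\le Cd. \tag{3.1}
$$

*Proof.* Since the density is bounded, a union bound shows that the first condition fails with probability at most $Ce^{-r}$.

For the second, let $r\le d/2$ and place intervals of length $h$, separated by gaps of length $h^2$, in $\{hr\le|y-v|\le r\}$. Discard those that contain a multiple of $d$. Give each interval the weight $\min\log(r/|y-v|)$, and let $S$ be the total weight of the intervals that meet $\pm X+2d\mathbb Z$.

Apply (SH) to the complement of a folded interval. It shows that a given segment has an endpoint in that interval with probability at least $(1+c-o(1))h/d$. So each interval is occupied with probability at least $1-e^{-(1+c)h}-o(1)$. Since $\int_{-r}^r\log(r/|y|)\,dy=2r$, we obtain $\mathbb ES\ge(2+3c/2)r$ for small $h$ and large $r$.

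Deleting a segment changes $S$ by at most $C$, and only if that segment has an endpoint in $[v-r,v+r]$, an event of probability at most $Cr/d$. The Doob martingale of $S$ thus has bounded increments and total conditional variance at most $Cr$. By Freedman's inequality [14], $S<(2+c)r$ has exponentially small probability in $r$. Altogether, $(v,r)$ fails to be good with probability at most $Ce^{-c_0r}$, for some $c_0>0$.

Let $r(v)$ be the least $r\ge r_0$ for which $(v,r)$ is good, capped at $\lceil4c_0^{-1}\log d\rceil$. With high probability all the pairs $(v,r(v))$ are good. For $c_1=c_0/20$, the sum in (3.1) has mean $O(d)$. Changing one segment alters $O(\log d)$ of its terms, each of size $O(d^{1/5})$. The bounded differences inequality [15] now gives (3.1). ∎

We work on this event from now on. By (3.1) and Cauchy–Schwarz,
$$
\text{any $\eta d$ unit cells $[v,v+1]$ contain at most $C\sqrt\eta\,d$ points of $X$,} \tag{3.2}
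$$
with $C$ independent of $\eta$. For a large constant $C_1$, define
$$
\Gamma(t)=\Big(\sum_{v=0}^de^{C_1r(v)-\sqrt{|t-v|}}\Big)^2 .
$$
Then, for a small constant $\vartheta>0$,
$$
1\le\Gamma\le d^C,\qquad\sum_{x,y\in X}\Big(\Gamma(x)\,e^{-\sqrt{|x-y|}}\Big)^\vartheta\le Cd. \tag{3.3}
$$
Indeed, if $2\vartheta\le1$, the last sum is at most
$$
C\sum_{v,v',v''}e^{2\vartheta C_1r(v)}\,r(v')\,r(v'')\,e^{-\vartheta\sqrt{|v-v'|}-\vartheta\sqrt{|v'-v''|}}\le C\sum_v\big(e^{6\vartheta C_1r(v)}+r(v)^3\big).
$$

**Lemma 3.4.** *If $r_0$ and then $C_1$ are chosen large enough, the following hold for every $Z\subset X$ with at most $Q+2$ points.*

*(a) For all $P\in\mathscr P_d$ and $t_0\in[0,d]$,*
$$
|P(t_0)|\le\Gamma(t_0)\max_{y\in X\setminus Z}|P(y)|\,e^{-\sqrt{|t_0-y|}} .
$$

*(b) Let $(m_y)_{y\in X}$ satisfy $|\sum_ym_yP(y)|\le\Theta\|P\|_\infty$ for all $P\in\mathscr P_d$. Then, for $x\in Z$,*
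$$
|m_x|\le\Gamma(x)\max\Big\{\Theta,\ \max_{y\in X\setminus Z}|m_y|\,e^{-\sqrt{|x-y|}}\Big\}.
$$

*Proof.* For each $a>0$ there is an entire function $\psi_a$ of exponential type at most $a$, with $\psi_a(0)=1$ and $0\le\psi_a(t)\le C_ae^{-3\sqrt{|t|}}$ on $\mathbb R$. One may take $\prod_{k\ge1}\operatorname{sinc}^2(a'k^{-3/2}t)$ with $a'$ small.

(a) We use a quantitative form of the classical argument based on Jensen's formula. Assume $P\ne0$. Let $t\in[0,d]$ maximize $|P(t)|e^{-2\sqrt{|t-t_0|}}$, and normalize $P(t)=1$. Folding and subadditivity of the square root give $|P(t+s)|\le e^{2\sqrt{|s|}}$ for all real $s$. With $a=\pi c/4$, the function $g(z)=P(t+z)\psi_a(z)$ is bounded on $\mathbb R$ by a constant, and hence
$$
g(0)=1,\qquad|g(z)|\le Ce^{(\pi+a)|\operatorname{Im}z|}.
$$
Let $v$ be an integer nearest to $t$, and put $r=r(v)$ and $\rho=r+1$. From the set $Y$ of the second goodness condition, delete the at most $2|Z|$ points that fold onto $Z$. Translate the rest by $-t$ to obtain a set $Y'$. The Blaschke product $B$ of the disc $|z|<\rho$ with zeros $Y'$ satisfies
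$$
-\log|B(0)|=\sum_{y\in Y'}\log\frac{\rho}{|y|}\ge(2+c)r-C.
$$
Let $O$ be the outer function in this disc with boundary modulus $e^{-(\pi+a)|\operatorname{Im}z|}$. Then $|O|\le1$ and $\log|O(0)|=-(2+c/2)\rho$. The residue theorem for $gO/(zB)$ gives
$$
e^{cr/2-C}\le C+\sum_{y\in Y'}\frac{|g(y)|}{|yB'(y)|},
$$
with constants independent of $r_0$. If $r_0$ is large, the sum is therefore at least $1$, and $|y|\ge1$ on $Y'$. With $n=|Y'|-1\le Cr$, separation gives
$$
|B'(y)|\ge\frac1\rho\prod_{y'\ne y}\frac{|y-y'|}{2\rho}\ge\frac{n!}\rho\Big(\frac{h^2}{4\rho}\Big)^n\ge\frac{e^{-4\rho/h^2}}{\rho}.
$$
After folding, we obtain $y\in X\setminus Z$ with $|y-t|\le\rho$ and $|P(y)|\ge e^{-Cr}$. Consequently
$$
|P(t_0)|\le e^{-2\sqrt{|t-t_0|}}\le e^{Cr-\sqrt{|t_0-v|}}\,|P(y)|\,e^{-\sqrt{|t_0-y|}},
$$
which proves (a).

(b) Let $v$ be an integer nearest to $x$, and let $r=r(v)$. The function
$$
K(t)=\sum_{n\in\mathbb Z}\big(\psi_1(t-x-2nd)+\psi_1(-t-x-2nd)\big)
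$$
is a polynomial in $\cos(\pi t/d)$ of degree at most $d/\pi$. It satisfies $K(x)\ge1$ and $0\le K(t)\le Ce^{-3\sqrt{|t-x|}}$ on $[0,d]$. Put
$$
P(t)=K(t)\prod_{z\in Z\setminus\{x\}}\frac{\cos(\pi t/d)-\cos(\pi z/d)}{\cos(\pi x/d)-\cos(\pi z/d)} .
$$
The quantity $|\cos(\pi t/d)-\cos(\pi x/d)|$ is comparable to $d^{-2}|t-x|(\min\{x,d-x\}+|t-x|)$, and $|x-z|\ge e^{-r}$. So each factor has modulus at most $Ce^{2r}(1+|t-x|)^2$, and $|P(t)|\le e^{Cr-2\sqrt{|t-x|}}$. Testing the hypothesis with $P$ gives
$$
|m_x|\le e^{Cr}\Big(\Theta+\sum_{y\in X\setminus Z}|m_y|e^{-2\sqrt{|x-y|}}\Big).
$$
Since $\sum_{y\in X}e^{-\sqrt{|x-y|}}\le C\sum_{v'}r(v')e^{-\sqrt{|x-v'|}}$, the claim follows. ∎

### 3.2 Spreading along the segments

Lemma 3.4 says that a large value at one endpoint forces large values at many others. The segments then carry these values to distant places. We first show that this process cannot remain inside a small family.

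**Lemma 3.5.** *There is $\varepsilon_0>0$ such that, with high probability, the following configuration does not exist for any $1\le n\le\varepsilon_0d$: a family of $n$ segments, a set $Y\subset X$ with $|Y|\le10n$, and radii $\rho(y)\ge0$ with $\sum_{y\in Y}\rho(y)\le n(d/n)^{1/8}$, such that each endpoint $x$ of the family satisfies $|x-y|\le\rho(y)$ for $Q$ distinct points $y\in Y$.*

*Proof.* Suppose that it exists. For each endpoint $x$, take the smallest closed interval centered at $x$ that contains its $Q$ points. By Vitali's lemma, there is a disjoint subfamily of these intervals whose triples cover all of them. It has at most $10n/Q=n/20$ members, so $n\ge20$. Each member has radius at most $\rho(y)$ for some $y$ that it contains.

Thus all the $2n$ endpoints lie in a union of at most $n/20$ intervals with integer endpoints, of total length at most $7n(d/n)^{1/8}$. There are at most $(Cd/n)^{n/10}$ such unions in $[0,d]$. The probability is therefore at most
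$$
\sum_{20\le n\le\varepsilon_0d}\Big(\frac{Cd}n\Big)^{n/10}\binom dn\Big(C\Big(\frac nd\Big)^{7/4}\Big)^n\le\sum_{20\le n\le\varepsilon_0d}\Big(C\Big(\frac nd\Big)^{13/20}\Big)^n,
$$
which is $O(d^{-2})$ for small $\varepsilon_0$. ∎

Consider functions $u:X\to[0,1]$ with $u(x)=u(\bar x)$ and $\max u=1$. Call $y\in X$ a *successor* of $x$ if
$$
u(y)\ge u(x)\,e^{\sqrt{|x-y|}}/\Gamma(x).
$$
In particular, every point is a successor of itself.

**Lemma 3.6.** *There are $A,\varepsilon>0$ such that, with high probability, the following holds for all such $u$. If every $x$ with $u(x)\ge d^{-A}$ has at least $Q$ successors, then $u\ge d^{-A}$ on at least $\varepsilon d$ segments.*

*Proof.* *Step 1: the loss along a path.* Condition on the set $X$, which determines $\Gamma$. The segments form a matching of $X$, with probability proportional to the product of the densities of its pairs. Replacing $\{x,y\},\{z,\bar z\}$ by $\{x,z\},\{y,\bar z\}$ changes this product by a factor at most $M^4$. For fixed $x,y$, the new matching determines both $z$ and the old matching. Summing over $z$, we see that $x$ is matched with $y$ with probability at most $M^4/d$, even conditionally on up to $d/4$ other prescribed pairs.

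A *path* is a sequence $x_0,y_1,x_1,\dots,x_{m-1},y_m$ in $X$, with $x_l=\bar y_l$ for $1\le l<m$ and with $y_1,\dots,y_m$ in distinct segments. Its *loss* is $\prod_{l<m}\Gamma(x_l)e^{-\sqrt{|x_l-y_{l+1}|}}$. By (3.3), the $\vartheta$-th powers of the losses of the paths of length $m$ have expected sum at most $(M^4/d)^{m-1}(Cd)^m\le dC^m$. Hence there is $A_1$ such that, with high probability, all paths with $m\le\log_2d$ have loss at most $d^{A_1}$. Set $A=A_1+1$.

*Step 2: reaching $d/\log^{25}d$ segments.* Let $\mathcal B_0$ consist of one segment on which $u=1$, and call both its endpoints *active*. To obtain $\mathcal B_{k+1}$, add to $\mathcal B_k$ every segment that has as an endpoint a successor of an active point of $\mathcal B_k$. For each new segment, fix one such successor $y$ and declare $\bar y$ active. By Step 1, $u\ge d^{-A_1}$ on $\mathcal B_k$ for $k\le\log_2d$.

Each of these active points thus has $Q$ successors. They lie within distance $\log^3d$ of it, because $u\le1$ and $\Gamma\le d^C$. So every endpoint of $\mathcal B_k$ has $Q$ endpoints of $\mathcal B_{k+1}$ within distance $2\log^3d$. Lemma 3.5, with $\rho=2\log^3d$, forces $|\mathcal B_{k+1}|>2|\mathcal B_k|$ as long as $|\mathcal B_k|\le d/\log^{25}d$. Hence $u\ge d^{-A_1}$ on more than $d/\log^{25}d$ segments.

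*Step 3: reaching $\varepsilon d$ segments.* Order the values of $u$ on the segments as $u_1\ge\dots\ge u_d$, and let $n$ maximize $\log u_n-(d/n)^{1/25}$. By Step 2 the maximum is at least $-A\log d$, so $u_n\ge d^{-A}$.

Suppose that $n\le\varepsilon d$, and put $\lambda=(d/n)^{1/25}$. By (3.3), at most $Cde^{-\vartheta\lambda/50}$ points of $X$ have $\Gamma>e^{\lambda/50}$. If $\varepsilon$ is small, this number is at most $n/2$. So $n'\ge n/2$ of the first $n$ segments have $\Gamma\le e^{\lambda/50}$ at both endpoints.

Let $x$ be such an endpoint, and let $y$ be a successor of $x$ belonging to the $m$-th segment. By the choice of $n$,
$$
\sqrt{|x-y|}\le\log\frac{u_m}{u_n}+\frac\lambda{50}\le\Big(\frac dm\Big)^{1/25}-\frac{49}{50}\lambda .
$$
Hence $m\le(50/49)^{25}n<2n$, and $|x-y|\le\rho(y):=(d/m)^{2/25}$. Let $Y$ be the set of endpoints of the first $2n$ segments. Then $|Y|\le8n'$ and, for small $\varepsilon$,
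$$
\sum_{y\in Y}\rho(y)\le Cn(d/n)^{2/25}\le n'(d/n')^{1/8}.
$$
This contradicts Lemma 3.5. ∎

Let $\sigma_d$ be the smallest singular value of $V_d$.

**Proposition 3.7.** *There is $A_2>0$ such that, with high probability, both of the following hold.*

*(a) If $\sigma_d\le d^{-A_2}$, then $w_j\le d^{A_2}\sigma_d$ for at least $\varepsilon d$ indices $j$.*

*(b) For every real $a$, one has $|f_1-a|\ge d^{-A_2}$ at $\varepsilon d$ or more points of $X$.*

*Proof.* (a) Let $\xi$ be a left singular vector for $\sigma_d$, with $\max_j|\xi_j|=1$. For every $P\in\mathscr P_d$,
$$
\Big|\sum_j\xi_jL_jP\Big|\le\sqrt d\,\sigma_d\|P\|\le2d^{3/2}\sigma_d\|P\|_\infty .
$$
Set $u=|\xi_j|$ at the endpoints of $s_j$, and $\Theta=2d^{3/2}\sigma_d$. If $A_2$ is large, then $\Theta\max\Gamma<d^{-A}$. If a point $x$ with $u(x)\ge d^{-A}$ had fewer than $Q$ successors, Lemma 3.4(b), with $Z$ the set of its successors, would produce a further one. So Lemma 3.6 applies, and $|\xi_j|\ge d^{-A}$ for $\varepsilon d$ indices. Taking $P=P_j$ above gives $w_j\le\sqrt d\,\sigma_d/|\xi_j|$.

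(b) The polynomial $P=f_1-a$ takes equal values at the two endpoints of each of $s_2,\dots,s_d$. Let $m$ be the largest modulus of these values. By (2.1) and Lemma 3.4(a), $1/(2d)\le\|P\|_\infty\le d^Cm$. Set $u=|P|/m$ at these endpoints and $u=0$ at those of $s_1$. The hypothesis of Lemma 3.6 follows as before from Lemma 3.4(a), now adding the endpoints of $s_1$ to $Z$. ∎

### 3.3 Propagation of smallness

We use Lemma 2.1 with $b=1$, so $\delta=d^{-15}$. Say that $P$ is *$\eta$-flat* at $t$ if, in the original variable on $I$, it differs by at most $\eta$ from its value at $\cos(\pi t/d)$ on the $\delta$-neighborhood of that point.

**Lemma 3.8.** *Let $B>0$, $0<\zeta<1$ and $L=\lceil B\log d\rceil$. There is a constant $B'>0$ with the following property. Let $\|P\|\le1$, and let $J\subset[0,d]$ be an interval with integer endpoints and length at most $2L$. If at least $\zeta L$ unit cells of $J$ contain a point where $P$ is $d^{-B'}$-flat, then $|dP/dt|\le d^{-B}$ on $J$.*

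*Proof.* Put $g=dP/dt$. Then $|g|\le\pi/\sqrt d\le\frac12$, so $|g^{(n)}|\le\pi^n/2$ by Bernstein's inequality. Using cells of the same parity, choose $m=\lceil\zeta L/2\rceil$ flat points $y_l$ with mutual distances at least $1$.

Let $K=\lceil100/\zeta\rceil$, and let $p$ be the Hermite interpolant of $g$ with multiplicity $K$ at each $y_l$. Since $n=Km\ge50L$, on $J$ we have
$$
|g-p|\le\frac{(2\pi L)^n}{2\,n!}\le\frac{e^{-n}}2\le\frac{d^{-B}}2 .
$$
Let $g_l$ be the Taylor polynomial of $g$ of degree $K-1$ at $y_l$. By Markov's inequality and the chain rule, its coefficients are at most $C(d^2/\delta)^Kd^{-B'}$. With $\Omega(z)=\prod_l(z-y_l)$, partial fractions give
$$
p(t)=\sum_l\frac1{2\pi i}\oint_{|z-y_l|=1/2}\Big(\frac{\Omega(t)}{\Omega(z)}\Big)^K\frac{g_l(z)}{t-z}\,dz
$$
for complex $t$ at distance $1$ from $J$. Here $|\Omega(t)|\le(2L+1)^m$ and $|\Omega(z)|\ge4^{-m}(m-1)!$, so their ratio is at most $e^{CL}$. By the maximum principle, $|p|\le d^{C-B'}$ on $J$, with $C$ independent of $B'$. It suffices to take $B'$ large. ∎

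### 3.4 Proof of Theorem 3.1

We fix the constants in the following order. Let $\varepsilon$ and $A_2$ be those of Proposition 3.7, and let $C_2\ge1$ be the constant in (3.2). Choose
$$
0<\varepsilon_2\le\tfrac13\ \text{ with }\ C_2\sqrt{\varepsilon_2}<\varepsilon,\qquad\varepsilon_1=\min\{\varepsilon,c\varepsilon_2/4\},\qquad\zeta>0\ \text{ with }\ C_2\sqrt\zeta\le c\varepsilon_1/8 .
$$
Set $B=A_2+2$, and take $L$ and $B'$ from Lemma 3.8.

Divide $[0,d]$ into *blocks* with integer endpoints and lengths between $L$ and $2L$. There are at most $2^{d/L}$ unions of blocks. By Hoeffding's inequality, with high probability,
$$
\#\{i:\text{both endpoints of $s_i$ lie in }F\}=d\,\nu(F\times F)+o(d) \tag{3.4}
$$
uniformly over all unions of blocks $F$. We assume this, together with the conclusions of Lemma 2.1 and Proposition 3.7.

For $\tau>0$, let $N(\tau)$ be the proportion of indices with $w_i\le\tau$. Mark the unit cells that contain an endpoint of one of these segments, and let $F_\tau$ be the union of the blocks with at least $\zeta L$ marked cells. At most $\zeta d$ marked cells lie outside $F_\tau$. By (3.2),
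$$
\text{at least $(N(\tau)-c\varepsilon_1/8)\,d$ segments have both endpoints in }F_\tau. \tag{3.5}
$$

*Step 1: small distances multiply.* Put $\tau'=d^{B'+2}\tau$. Let $\mathcal W$ be the span, modulo constants, of the $P_j$ with $w_j>\tau'$. Its dimension is $m=(1-N(\tau'))d$.

If $P=\sum a_jP_j\in\mathcal W$ and $\|P\|=1$, then $|a_j|=|L_jP|\le3$. By (2.3), $P$ is $(30d\tau/\tau')$-flat, hence $d^{-B'}$-flat, at the endpoints of every segment with $w_i\le\tau$. Lemma 3.8 gives $|dP/dt|\le d^{-B}$ on $F_\tau$.

The map $P\mapsto(\sqrt2d/\pi)\,dP/dt$ is an isometry onto the span of the orthonormal functions $\sqrt2\sin(j\pi t/d)$, $1\le j\le d$, in $L^2(\omega)$. Let $g_1,\dots,g_m$ be an orthonormal basis of the image of $\mathcal W$. Then $\sum g_k^2\le d^{3-2B}\le1$ on $F_\tau$. Everywhere,
$$
\sum_kg_k(t)^2\le\sum_{j=1}^d2\sin^2\frac{j\pi t}d=d-\sum_{j=1}^d\cos\frac{2j\pi t}d ,
$$
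and the last sum has $L^2(\omega)$ norm at most $\sqrt d$. Integrating gives $m\le1+d(1-\omega(F_\tau))+\sqrt d$, that is,
$$
\omega(F_\tau)\le N(\tau')+o(1).
$$
The function $s\mapsto s-cs(1-s)$ is increasing on $[0,1]$. Thus (3.5), (3.4) and (SH) yield
$$
N(\tau)\le N(\tau')-cN(\tau')\big(1-N(\tau')\big)+c\varepsilon_1/4 .
$$
Since $N(\tau')\ge N(\tau)$, we conclude that
$$
N(\tau)\ge\varepsilon_1\ \text{ and }\ N(\tau')\le1-\varepsilon_1\quad\Longrightarrow\quad N(\tau')\ge N(\tau)+c\varepsilon_1/4. \tag{3.6}
$$

*Step 2: a positive proportion of the distances is not small.* Let $\tau_0=d^{-B'}/10$. We claim that $N(\tau_0)<1-\varepsilon_1$.

Suppose not, and put $F=F_{\tau_0}$. By (3.5), at most $2\varepsilon_1d$ segments have an endpoint outside $F$. By (3.4) and (SH), $\omega(F)\ge1-2\varepsilon_1-o(1)$. By (2.3) and Lemma 3.8, $|df_1/dt|\le d^{-B}$ on $F$.

Connect two blocks of $F$ when one of $s_2,\dots,s_d$ has an endpoint in each. Since $f_1$ takes equal values at these two endpoints, it oscillates by at most $d^{1-B}$ on each connected component.

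Some component has $\omega$-measure at least $1-\varepsilon_2$. Otherwise there would be a union $G$ of components with $\varepsilon_2\le\omega(G)\le1-\varepsilon_2$. Apply (3.4) and (SH) to $G$ and to its complement. They show that at least
$$
2c\,\varepsilon_2(1-\varepsilon_2)d-o(d)\ge c\varepsilon_2d\ge4\varepsilon_1d
$$
segments have exactly one endpoint in $G$. Except possibly for $s_1$, all of them have an endpoint outside $F$, which is impossible.

By (3.2), fewer than $\varepsilon d$ points of $X$ lie outside the large component. On that component $|f_1-a|\le d^{1-B}<d^{-A_2}$ for some constant $a$. This contradicts Proposition 3.7(b), and proves the claim.

*Step 3: conclusion.* Suppose that $\sigma_d\le d^{-A_2}$. By Proposition 3.7(a), $N(d^{A_2}\sigma_d)\ge\varepsilon_1$. Applying (3.6) at most $k=\lceil4/(c\varepsilon_1)\rceil$ times gives
$$
N\big(d^{A_2+k(B'+2)}\sigma_d\big)>1-\varepsilon_1 .
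$$
By Step 2, $d^{A_2+k(B'+2)}\sigma_d>\tau_0$. In every case, therefore, $w\ge\sigma_d\ge d^{-C}$, and the theorem follows from (2.2). ∎

### 3.5 A comparison with random nodes

Theorem 3.1 has no nodal counterpart. We include a short argument; compare [8]. Let $x_1,\dots,x_d\in I$ be independent, with a common non-atomic law. Let $K$ be the largest uniform norm of their Lagrange polynomials, and let $\Omega(x)=\prod_i(x-x_i)$. Then $\|\Omega\|_\infty\le2K|\Omega'(x_i)|$, and partial fractions give
$$
0\le\log\frac{\|\Omega\|_\infty}{|\Omega(x)|}\le\log(2K)+4\log\sum_i|x-x_i|^{-1/4}.
$$
Since $\int x\log|x-y|\,d\omega(x)=-y$ for $y\in I$, Jensen's inequality yields
$$
\Big|\sum_ix_i\Big|=\Big|\int x\log\frac{\|\Omega\|_\infty}{|\Omega(x)|}\,d\omega(x)\Big|\le\log(2K)+4\log(Cd).
$$
By the central limit theorem, for every $\eta>0$ we have $K\ge\exp(d^{1/2-\eta})$ with probability tending to one.

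The same lower bound holds for $\|V_d^{-1}\|_2$ on chains with $d+1$ independent, identically distributed breakpoints. Indeed, a nodal Lagrange polynomial $P$ on these breakpoints vanishes somewhere in $I$ and has $\sum_i|L_iP|^2\le2$, so $\|P\|_\infty\le3\sqrt2\,\|V_d^{-1}\|_2$ by (2.1).

## Conclusions and further directions

Interpolation nodes must follow the arcsine law to be stable. For the generic segments of Theorem 2.4, it is necessary and sufficient for subexponential conditioning that this law can be extracted by choosing one endpoint of each segment. Otherwise the selection of least energy gives the exact exponential rate. Under the hypotheses of Theorem 3.1, the second endpoint also absorbs the fluctuations of independent sampling, and a square random system is polynomially conditioned.

The exponent produced by our proof is large, and we have not determined the true one. The order of growth for laws that satisfy (H) but not (SH) also remains open.
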